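\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\method}{\textsc{Echo}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inj}{\bm{\delta}}
\newcommand{\Elin}{\mathbf{E}^{\mathrm{lin}}_N}

\title{A Short Proof of the Propagation Theorem for\\
Error-Compensated Tensor-Parallel Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-bit all-reduce adds a rounding error to the hidden state at every block of
a transformer. The \method{} compensator of Xie, Xie, Lin, and Toh subtracts
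these errors at later blocks, and their main theorem bounds the first-order
output deviation independently of depth, in mean square and with high
probability. Its proof passes through six lemmas, a convolution inequality, and
a cited martingale Bernstein inequality. We give a self-contained proof with one
lemma. The compensator is a positive combination of delayed copies of one-step
error feedback, and the same estimate covers every copy. We measure the copies
in a norm that controls both the mean square and the tail, so a single triangle
inequality yields both parts of the theorem. The proof needs no further
hypothesis and recovers all explicit constants. In the limit of large depth it
halves the mean-square constant.

\vspace{4pt}\noindent\textbf{Keywords:} Error feedback, low-bit quantization,
residual networks, martingales, Orlicz norms.
\end{abstract}

\section{Introduction}\label{sec:intro}

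In a tensor-parallel transformer, the output of a block is a sum of pieces held
by different GPUs. Exchanging the pieces in 4 bits saves bandwidth, but the sum
comes back with a rounding error, and a forward pass collects one such error per
block. \method{}~\citep{echo} keeps moving averages of the past errors and uses
them to correct the following sums. Two theorems support this design. The source
theorem says that the running sum of the corrected errors stays bounded. The
propagation theorem, which is the main result, says that their first-order
effect on the output also stays bounded, relative to the hidden state, however
deep the network is.

The propagation theorem is the harder of the two because the compensator has
memory. An error is paid back in installments, and every installment travels
through a different product of Jacobians. Xie et al.\ gather the installments of
one error into one matrix, a convolution of the compensator with the network.
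They then estimate these matrices twice, once in Frobenius norm through Young's
convolution inequality and once in operator norm. An orthogonality argument
gives the mean-square bound, and an inequality of Pinelis~\citep{pinelis} gives
the high-probability bound.

We sort the terms by delay and never form these matrices. The terms with a
common delay make up a copy of one-step error feedback, in which a vector is
added at one block and removed at the next. Such a copy does not involve the
weights of the compensator, and its bound does not depend on the delay. The
copies are driven by the same errors, so they are dependent, but a triangle
inequality is indifferent to dependence. What remains is to choose a norm that
is strong enough for both conclusions (Sec.~\ref{subsec:norm}).

This paper makes two contributions.
\begin{enumerate}
\item A proof of both parts of the propagation theorem from a single estimate.
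  It consists of one identity, one telescoping sum, and one elementary lemma,
  and it invokes no result of~\citep{echo} and no concentration theorem
  (Table~\ref{tab:proofs}).
\item A smaller variance constant, obtained at no extra cost. It never exceeds
  the constant of~\citep{echo} and tends to half of it as the hidden state grows
  with depth.
\end{enumerate}

\section{Related Work}\label{sec:related}

Three lines of work bear on the proof: the analysis of error feedback, the
splitting of dependent sums, and concentration for vector martingales. Each tool
we use has a precedent in one of them. The saving comes from how they are
combined.

The first line rests on the fact that errors which are fed back telescope. This
fact underlies sigma--delta quantization~\citep{dd} and the analysis of
compressed gradient descent~\citep{efsgd}, and Soltanalian applies it along the
depth of a residual network under a Lipschitz condition~\citep{soltanalian}. The
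closest work is~\citep{echo} itself, which contains the only earlier proof of
the propagation theorem known to us. The model and both theorems are due to its
authors. So are the short argument for the source theorem and the telescoping
estimate of the network, Eqn.~\eqref{eq:network}, both of which we derive again.
Our Eqn.~\eqref{eq:decomp} is their partial-sum formula with its terms sorted by
delay.

The second line bounds a dependent sum by writing it as a combination of simpler
sums. Hoeffding does so through the convexity of the
exponential~\citep[Sec.~5]{hoeffding}, and McLeish splits a weakly dependent sum
into martingales indexed by lag~\citep{mcleish}. Orlicz norms express such
convexity arguments as triangle inequalities. Van de Geer and Lederer design one
to match Bernstein's inequality~\citep{vdgl}, and Lata{\l}a uses a norm whose
level varies with the moment under study~\citep{latala}. Our norm is a variant
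of these ideas.

The third line controls a vector martingale through the hyperbolic cosine of its
length. The method is due to Pinelis and Sakhanenko~\citep{ps} for independent
sums and to Pinelis~\citep{pinelis} for martingales, and our
Lemma~\ref{lem:mart} is their Bernstein estimate written as a bound on a norm.
In Euclidean space it can be proved by comparing a convex function with its
chord. Ju\v{s}kevi\v{c}ius and \v{S}ileikis use this comparison for bounds of
Hoeffding type~\citep[Lemma~6]{js}, and Chen and Lyu use it for symmetric
increments~\citep[Lemma~C.1]{chenlyu}. We apply it at the actual length of each
increment, which retains the variance and needs no symmetry.

\section{Problem Formulation}\label{sec:problem}

We work in the model of~\citep{echo} at gain $\eta=1$, the gain at which both
theorems are stated. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a
vector or the operator norm of a matrix, and $\norm{\cdot}_F$ the Frobenius
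norm.

\subsection{The compensated noise process}\label{subsec:noise}

A pass visits the sites $k=0,\dots,N-1$, one per all-reduce. Site $k$ injects an
error $\inj_k\in\mathbb{R}^d$, and we set $\inj_k=\mathbf{0}$ for $k<0$. The
compensator is described by weights $w_r\ge0$ with $\sum_{r\ge0}w_r=1$ and
finite mean $\mu_w=\sum_r r\,w_r$. In \method{} they are a mixture of two
geometric distributions, a form we do not need. The net error at a site and its
running sum are
\begin{equation}\label{eq:net}
  \bm{\rho}_k=\inj_k-\sum_{r\ge0}w_r\,\inj_{k-1-r},
  \qquad
  \mathbf{S}_t=\sum_{k=0}^{t}\bm{\rho}_k .
\end{equation}
The weights enter the bounds through their tails
$T_m=\sum_{r\ge m}w_r\in[0,1]$, by way of the two sums
\begin{equation}\label{eq:tails}
  \sum_{m\ge0}T_m=\sum_{r\ge0}(r+1)\,w_r=1+\mu_w,
  \qquad
  \tau_2:=\sum_{m\ge0}T_m^2 .
\end{equation}
Let $\mathcal{F}_s$ be generated by the errors up to site $s$, and fix $q>0$.
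The \emph{noise model} requires that, almost surely,
\begin{equation}\label{eq:noise}
  \E[\inj_s\mid\mathcal{F}_{s-1}]=\mathbf{0},
  \qquad
  \E[\inj_s\inj_s^\top\mid\mathcal{F}_{s-1}]\preceq\frac{q^2}{d}\,\mathbf{I},
  \qquad
  \norm{\inj_s}\le q .
\end{equation}

\subsection{The network and the linearized deviation}\label{subsec:network}

With exact communication the hidden state follows a fixed trajectory
$\mathbf{z}_{k+1}=\mathbf{z}_k+F_k(\mathbf{z}_k)$. Let $\mathbf{J}_k$ be the
Jacobian of the block $F_k$ at $\mathbf{z}_k$, a deterministic matrix. To first
order, the net errors move the output by
\begin{equation}\label{eq:lin}
  \Elin=\sum_{k=0}^{N-1}\bm{\Phi}_{N,k+1}\,\bm{\rho}_k,
  \qquad
  \bm{\Phi}_{n,j}=(\mathbf{I}+\mathbf{J}_{n-1})\cdots(\mathbf{I}+\mathbf{J}_j),
  \qquad \bm{\Phi}_{n,n}=\mathbf{I}.
\end{equation}
Put $\sigma_k^2=\norm{\mathbf{z}_k}^2/d$ and
$\Delta_k=\sigma_{k+1}^2-\sigma_k^2$, with $\sigma_1>0$. Of the regularity
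conditions (R1)--(R3) in~\citep[Appendix~A.1]{echo}, we need only
\begin{equation}\label{eq:reg}
  0\le\Delta_k\le\Delta_{\max},
  \qquad
  \norm{\mathbf{J}_k}_F^2\le d\,C_0\,\frac{\Delta_k}{\sigma_k^2},
  \qquad 1\le k<N .
\end{equation}
The last hypothesis lets a perturbation grow about as fast as the hidden state
does.

\begin{assumption}[bounded reinforcement]\label{asm:reinf}
For some $\varepsilon_n\ge0$ whose sum is at most a constant $\Lambda$
independent of $N$,
\[
  \norm{\bm{\Phi}_{n+1,k+1}\mathbf{J}_k}_F^2
  \le(1+\varepsilon_n)\,\frac{\sigma_{n+1}^2}{\sigma_n^2}\,
  \norm{\bm{\Phi}_{n,k+1}\mathbf{J}_k}_F^2,
  \qquad 1\le k<n<N .
\]
\end{assumption}

This is part of Assumption~1 of~\citep{echo}. That assumption, in the complete
form given in Appendix~A.4 of that paper, imposes a trace inequality on three
collections of covariances. The display above is the inequality for the second
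collection, on which the original proof of the theorem also relies. The
hypotheses of~\citep{echo} therefore imply all of ours.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Decomposition by delay}\label{subsec:decomp}

Because $T_0=1$ and $w_r=T_r-T_{r+1}$, Eqn.~\eqref{eq:net} can be written as
\begin{equation}\label{eq:copies}
  \bm{\rho}_k=\sum_{m\ge0}T_m\,(\inj_{k-m}-\inj_{k-1-m}),
  \qquad\text{so that}\qquad
  \mathbf{S}_t=\sum_{m\ge0}T_m\,\inj_{t-m}.
\end{equation}
Only finitely many terms are nonzero. The difference in parentheses is one-step
error feedback, delayed by $m$ sites. For $1\le k<N$, this copy adds the vector
$\inj_{k-1-m}$ at site $k-1$ and removes it at site $k$. By
Eqn.~\eqref{eq:lin}, the pair reaches the output through the matrix
\[
  \mathbf{G}_k:=\bm{\Phi}_{N,k}-\bm{\Phi}_{N,k+1}=\bm{\Phi}_{N,k+1}\mathbf{J}_k .
\]
The vector $\inj_{N-1-m}$ added at the last site is never removed, and with the
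weights $T_m$ these leftover vectors add up to $\mathbf{S}_{N-1}$. Hence
\begin{equation}\label{eq:decomp}
  \Elin=\mathbf{S}_{N-1}+\sum_{m\ge0}T_m\mathbf{Y}_m,
  \qquad
  \mathbf{Y}_m:=\sum_{k=1}^{N-1}\mathbf{G}_k\,\inj_{k-1-m}.
\end{equation}
The compensator and the network are now apart. The term $\mathbf{S}_{N-1}$ and
the weights $T_m$ involve only the compensator. Each $\mathbf{Y}_m$ involves
only the network, and the delay changes nothing except which error a given
$\mathbf{G}_k$ multiplies.

\subsection{Depth-independent bounds}\label{subsec:bounds}

We now state the two theorems of~\citep{echo} with their constants written out.
Appendix~\ref{app:proofs} contains the proofs. The first theorem is
deterministic.

\begin{theorem}[source bound]\label{thm:source}
If $\norm{\inj_k}\le q$ for all $k$, then
$\max_t\norm{\mathbf{S}_t}\le(1+\mu_w)\,q$. For the uncorrected errors
$\bm{\rho}_k=\inj_k$, the maximum can equal $Nq$.
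\end{theorem}

The second theorem compares the output deviation with
$\bar q=q/(\sqrt d\,\sigma_1)$, the relative size of a single error. Write
$\kappa=\sigma_1/\sigma_N\in(0,1]$ and $M=C_0e^{\Lambda}$, and set
\begin{equation}\label{eq:constants}
  V=2\bigl[\tau_2\kappa^2+(1+\mu_w)^2M\bigr],
  \qquad
  B=\kappa+(1+\mu_w)\frac{\sqrt{dM\Delta_{\max}}}{\sigma_1}.
\end{equation}

\begin{theorem}[propagation]\label{thm:prop}
Suppose that Eqns.~\eqref{eq:noise} and~\eqref{eq:reg} and
Assumption~\ref{asm:reinf} hold.
\begin{itemize}
\item[(i)] The mean square of the deviation satisfies
\[
  \frac{\E\norm{\Elin}^2}{d\sigma_N^2}\le V\bar q^2 .
\]
\item[(ii)] Given $p\in(0,1)$, outside an event of probability at most $p$,
\[
  \frac{\norm{\Elin}^2}{d\sigma_N^2}
  \le4V\bar q^2\log\frac2p+\frac89B^2\bar q^2\log^2\frac2p .
\]
\end{itemize}
Both bounds remain true with $V$ replaced by $U^2\le V$, where
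$U=\kappa\sqrt{\tau_2}+(1+\mu_w)\sqrt{M(1-\kappa^2)}$.
\end{theorem}

Parts (i) and (ii) are Theorem~2 of~\citep{echo}, whose constants $C$ and $C'$
are exactly $4V$ and $\frac89B^2$. The depth enters them only through
$\kappa\le1$. The last sentence of the theorem is an addition. The
Cauchy--Schwarz inequality gives $U^2\le\tau_2+(1+\mu_w)^2M$ at every depth, and
as $\kappa\to0$ the limit of $U^2$ is half the limit of $V$.

\subsection{Choice of the norm}\label{subsec:norm}

Equation~\eqref{eq:decomp} calls for a triangle inequality. The $L^2$ norm would
give part (i), but it carries too little information for part (ii). We use
instead, for a bounded random vector $\mathbf{X}$ and a level $\lambda>0$, the
Orlicz norm
\begin{equation}\label{eq:norm}
  \tn{\mathbf{X}}=\inf\bigl\{c>0:\ \E\cosh(\norm{\mathbf{X}}/c)\le e^{\lambda}\bigr\}.
\end{equation}
It is homogeneous, and by monotonicity and continuity every positive
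$c\ge\tn{\mathbf{X}}$ meets the condition in braces. The triangle inequality
holds because $\mathbf{x}\mapsto\cosh\norm{\mathbf{x}}$ is convex and
$(\mathbf{X}+\mathbf{X}')/(c+c')$ is a convex combination of $\mathbf{X}/c$ and
$\mathbf{X}'/c'$.

The level selects the conclusion. Letting $\lambda\to0$ turns a bound on
$\tn{\Elin}$ into part (i), and taking $\lambda=\log(2/p)$ turns the same bound
into part (ii). Table~\ref{tab:proofs} sets the resulting proof beside the
original one.

\begin{table}[ht]
\centering\small
\caption{\textbf{Steps in the two proofs of the propagation theorem.} Lemma
numbers in the middle column refer to~\citep{echo}.}\label{tab:proofs}
\vspace{3pt}
\begin{tabular}{@{}lp{0.48\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & Xie et al. & This paper\\
\midrule
Deviation & tail form, partial-sum form, and convolved coefficient matrices
  (Lemmas 1--3) & Eqn.~\eqref{eq:decomp}, no convolved matrices\\
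Network & telescoping estimate (Lemmas 5 and 6)
  & the same, Eqn.~\eqref{eq:network}\\
Memory & Young's convolution inequality for Frobenius norms, and a second
  estimate for operator norms & one triangle inequality\\
Probability & orthogonality for (i) (Lemma 4), and the cited inequality of
  Pinelis for (ii) & Lemma~\ref{lem:mart} for both, proved in full\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

A compensator with memory is a combination of delayed one-step compensators with
total weight $1+\mu_w$. A norm bound that holds for each of them therefore
passes to the combination at the price of this factor. With the norm of
Eqn.~\eqref{eq:norm}, this one step gives the mean-square bound and the
high-probability bound together. Like the original theorem, the result concerns
the first-order deviation under the noise model and bounded reinforcement. The
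separate results of~\citep{echo} on second-order terms and on the backward pass
are outside the scope of this paper.

\appendix

\section{Complete Theoretical Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:source}, then the lemma that bounds each term of
Eqn.~\eqref{eq:decomp}, and finally Theorem~\ref{thm:prop}.

\subsection{The source bound}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Equations~\eqref{eq:copies} and~\eqref{eq:tails} give
$\norm{\mathbf{S}_t}\le q\sum_mT_m=(1+\mu_w)\,q$. With no correction, $N$ equal
errors of length $q$ add up to a vector of length $Nq$.
\end{proof}

\subsection{The norm of a martingale sum}

\begin{lemma}[martingale sums]\label{lem:mart}
Under Eqn.~\eqref{eq:noise}, for all deterministic $d\times d$ matrices
$\mathbf{A}_0,\dots,\mathbf{A}_{N-1}$ and all $\lambda>0$,
\[
  \tn{{\textstyle\sum_s}\mathbf{A}_s\inj_s}\le\alpha+\gamma,
  \qquad
  \alpha:=q\Bigl(\frac{\sum_s\norm{\mathbf{A}_s}_F^2}{2\lambda d}\Bigr)^{1/2},
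  \qquad
  \gamma:=\frac q3\max_s\norm{\mathbf{A}_s}.
\]
\end{lemma}

\begin{proof}
Let $\mathbf{x},\mathbf{y}\in\mathbb{R}^d$ have lengths $g,h$ and inner product
$gh\cos\theta$. Then $\norm{\mathbf{x}+\mathbf{y}}^2$ is the average of the
numbers $(g\pm h)^2$ with weights $(1\pm\cos\theta)/2$. The function
$\cosh\sqrt t=\sum_jt^j/(2j)!$ is convex for $t\ge0$, so
\begin{equation}\label{eq:chord}
\begin{aligned}
  \cosh\norm{\mathbf{x}+\mathbf{y}}
  &\le\cosh g\cosh h+\cos\theta\,\sinh g\sinh h\\
  &\le(e^h-h)\cosh g+h\cos\theta\,\sinh g .
\end{aligned}
\end{equation}
The second line exceeds the first by
$(\sinh h-h)(\cosh g-\cos\theta\,\sinh g)\ge0$. Its last term equals
$\langle\mathbf{x},\mathbf{y}\rangle(\sinh g)/g$, or $0$ if $g=0$, and is linear
in $\mathbf{y}$.

We may assume $\alpha>0$, since otherwise the sum vanishes. Put
$c=\alpha+\gamma$ and $\mathbf{x}_s=\sum_{j<s}\mathbf{A}_j\inj_j/c$, and apply
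Eqn.~\eqref{eq:chord} to $\mathbf{x}=\mathbf{x}_s$ and
$\mathbf{y}=\mathbf{A}_s\inj_s/c$. By the noise model, the linear term has mean
zero given $\mathcal{F}_{s-1}$, and
\[
  \E[h^2\mid\mathcal{F}_{s-1}]\le\frac{q^2\norm{\mathbf{A}_s}_F^2}{dc^2},
  \qquad
  e^h-h\le1+\frac{h^2}{2}\sum_{j\ge0}\Bigl(\frac h3\Bigr)^{j}
  \le1+\frac{c\,h^2}{2\alpha},
\]
where we used $(j+2)!\ge2\cdot3^j$ and $h/3\le\gamma/c$. With $1+t\le e^t$, this
gives
\[
  \E\cosh\norm{\mathbf{x}_{s+1}}
  \le\exp\Bigl(\frac{q^2\norm{\mathbf{A}_s}_F^2}{2d\alpha c}\Bigr)\,
  \E\cosh\norm{\mathbf{x}_s}.
\]
The exponents add up to $\lambda\alpha/c\le\lambda$, and
$\mathbf{x}_0=\mathbf{0}$, so $\E\cosh\norm{\mathbf{x}_N}\le e^\lambda$.
\end{proof}

\subsection{Proof of the propagation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
For $1\le k<N$, Assumption~\ref{asm:reinf} at $n=k+1,\dots,N-1$ and then
Eqn.~\eqref{eq:reg} give
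\begin{equation}\label{eq:network}
  \norm{\mathbf{G}_k}_F^2
  \le e^{\Lambda}\frac{\sigma_N^2}{\sigma_{k+1}^2}\norm{\mathbf{J}_k}_F^2
  \le\frac{dM}{\kappa^2}
  \Bigl(\frac{\sigma_1^2}{\sigma_k^2}-\frac{\sigma_1^2}{\sigma_{k+1}^2}\Bigr).
\end{equation}
The differences in parentheses sum to $1-\kappa^2$, and each is at most
$\Delta_{\max}/\sigma_1^2$.

The coefficient of $\inj_s$ in $\mathbf{S}_{N-1}$ is $T_{N-1-s}\mathbf{I}$. In
$\mathbf{Y}_m$ it is $\mathbf{G}_{s+1+m}$ if $s+1+m<N$, and zero otherwise.
Since $T_m\le1$ and $\norm{\mathbf{G}_k}\le\norm{\mathbf{G}_k}_F$,
Lemma~\ref{lem:mart} gives, for every $m$,
\[
  \tn{\mathbf{S}_{N-1}}\le q\Bigl(\sqrt{\frac{\tau_2}{2\lambda}}+\frac13\Bigr),
  \qquad
  \tn{\mathbf{Y}_m}\le\frac q\kappa
  \Bigl(\sqrt{\frac{M(1-\kappa^2)}{2\lambda}}
  +\frac{\sqrt{dM\Delta_{\max}}}{3\sigma_1}\Bigr).
\]
Let $\mathbf{X}=\kappa\,\Elin/q$, so that
$\norm{\Elin}^2/(d\sigma_N^2)=\bar q^2\norm{\mathbf{X}}^2$. The triangle
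inequality in Eqn.~\eqref{eq:decomp}, with $\sum_mT_m=1+\mu_w$, bounds
$\tn{\mathbf{X}}$ by $c_\lambda:=U/\sqrt{2\lambda}+B/3$. In other words,
\begin{equation}\label{eq:master}
  \E\cosh(\norm{\mathbf{X}}/c_\lambda)\le e^\lambda
  \qquad\text{for every }\lambda>0 .
\end{equation}

For part (i), insert $\cosh t\ge1+t^2/2$ into Eqn.~\eqref{eq:master} to get
$\E\norm{\mathbf{X}}^2\le2c_\lambda^2(e^\lambda-1)$. The right side tends to
$U^2$ as $\lambda\to0$.

For part (ii), take $\lambda=\log(2/p)$. By Markov's inequality,
\[
  \Pr\bigl[\norm{\mathbf{X}}>2\lambda c_\lambda\bigr]
  \le\frac{e^\lambda}{\cosh2\lambda}\le2e^{-\lambda}=p .
\]
Finally, $(x+y)^2\le2x^2+2y^2$ gives both
$(2\lambda c_\lambda)^2\le4U^2\lambda+\frac89B^2\lambda^2$ and $U^2\le V$.
\end{proof}

\end{document}
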